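# Maintaining Bound Consistency for the Global Cardinality Constraint and Its Count Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a global cardinality constraint with $n$ assignment variables, the values $1,\dots,n'$ and interval domains, which is propagated repeatedly while its domains change. After near-linear preprocessing, a deterministic data structure restores bound consistency for both the assignment and the count variables in worst-case time $O(\log^4 n')$ per changed or narrowed domain. There is one exception: moving the lower bound of a count variable by $\Delta$ costs up to $\Delta$ times as much.

A branch of a search tree with $K$ calls and domain changes can thus be propagated in total time $O((n+n'+K)\log^4 n')$, with no call exceeding the $O(n+n')$ bound of Katriel and Thiel. Under the OMv conjecture, the exception is unavoidable when domains may also grow.

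**Keywords:** Constraint programming, GCC, bound consistency, dynamic data structures.

## 1 Introduction

A *global cardinality constraint* (GCC) relates assignment variables $x_1,\dots,x_n$, which take values in $D=\{1,\dots,n'\}$, to count variables $c_1,\dots,c_{n'}$. The domain of $x_j$ is an interval $D_j=[l_j,r_j]$, and that of $c_i$ is an interval $E_i=[L_i,U_i]$. A *solution* picks a value from every domain so that, for each $i$, exactly $c_i$ assignment variables equal $i$. Let $S$ be the set of solutions. To achieve *bound consistency* one must either detect that $S=\emptyset$ or replace every domain by the smallest interval containing the corresponding projection of $S$.

Régin [11] used flows to filter the assignment variables for arbitrary domains, and Quimper et al. [10] showed how to prune the count variables in that setting in time $O(n^2n'+n^{2.66})$. For interval domains, Mehlhorn and Thiel [6] solved the special case AllDifferent in linear time after sorting. Quimper et al. [9] obtained such a bound for the assignment variables of a GCC. Katriel and Thiel [5] narrow both kinds of variables in time $O(n+n')$.

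This is optimal for a single call. A solver, however, calls the propagator many times, often after changing very few domains, and then pays $\Theta(n+n')$ each time.

Brodal et al. [2] maintain the matched nodes of a maximum matching in a convex bipartite graph with $\nu$ nodes in amortized time $O(\log^2\nu)$ per update. A worst-case variant appears in [1, Lemma B.9]. These structures do not narrow domains. They also need one node per unit of capacity, whereas the $U_i$ may decrease by a total of $\Theta(nn')$ along one branch.

In this paper we replace the linear cost per call by a cost that depends on what changes.

- Changing or narrowing a domain takes worst-case time $O(\log^4 n')$, however far $l_j$, $r_j$ or $U_i$ move. Moving $L_i$ by $\Delta$ multiplies this by $1+\min(\Delta,n')$ (Theorem 1).
- While domains only shrink and a solution exists, the $L_i$ move by at most $n$ in total. A branch with $K$ calls and domain changes, narrowings included, therefore takes time $O((n+n'+K)\log^4 n')$. Every call can also be kept within $O(n+n')$ (Theorem 2). With $\Theta(n)$ values, calls and changes, the total drops from $\Theta(n^2)$ to $O(n\log^4 n)$.
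- When domains may also grow, the linear charge for moving the $L_i$ is essentially optimal under the OMv conjecture (Theorem 3).

To our knowledge, no earlier bound consistency algorithm for GCC has a sublinear guarantee per change. The price is a factor $\log n'$ in space.

Two ingredients are known. The separate treatment of upper and lower capacities follows [9]. Storing breakpoints of envelopes in a balanced tree goes back to Overmars and van Leeuwen [8], and was used for Monge matrices by Kaplan et al. [4]. The main new step is to store answers only for pairs of tree nodes each of which contains a breakpoint of the other. An update of any magnitude affects $O(\log^2 n')$ such pairs.

## 2 Preliminaries

### 2.1 Calls and changes

The values are normalized to $1,\dots,n'$ as in [5], and the time for normalization is excluded from all bounds. We assume $n\ge1$, $n'\ge2$ and $E_i\subseteq[0,n]$. The model is a RAM with words of $\Omega(\log(n+n'))$ bits.

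A *change* replaces the domain of one variable by any non-empty interval. A *call* receives a list of changes, at most one per variable. It reports failure if $S=\emptyset$. Otherwise it achieves bound consistency and lists the domains that it has narrowed. When $S\neq\emptyset$, an endpoint of a domain is *loose* if no solution attains it, and a variable is loose if it has a loose endpoint.

### 2.2 Slack

For $A\subseteq D$, let $N(A)$ be the number of $j$ with $D_j\subseteq A$. Write $U(A)=\sum_{i\in A}U_i$ and $L(A)=\sum_{i\in A}L_i$. The two *slack functions* are
$$s^U(A)=U(A)-N(A),\qquad s^L(A)=n-L(D\setminus A)-N(A).$$
The following criterion is known (cf. [9]).

**Lemma 1** *$S\ne\emptyset$ iff both slack functions are non-negative.*

**Proof** The variables counted by $N(A)$ take values in $A$, so both conditions are necessary. Conversely, make $U_i$ copies of each value $i$ and mark $L_i$ of them. By Hall's theorem, $s^U\ge0$ gives a matching that covers all assignment variables, and $s^L\ge0$ gives one that covers all marked copies. The Mendelsohn–Dulmage theorem [7] says that if two sets on opposite sides of a bipartite graph can each be covered by a matching, then one matching covers both. This matching is a solution. ∎

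Let $\sigma_i=\min\{s^U(A): i\in A\}$ and $\tau_i=\min\{s^L(A): i\notin A\}$.

**Lemma 2** *Let $S\neq\emptyset$.*

*(a) For a non-empty interval $I\subseteq D_j$, no solution has $x_j\in I$ iff there are a slack function $s$ and a set $A$ with $s(A)=0$, $I\subseteq A$ and $D_j\not\subseteq A$.*

*(b) The values of $c_i$ in the solutions form the interval $[\max(L_i,U_i-\sigma_i),\ \min(U_i,L_i+\tau_i)]$.*

**Proof** Replacing $D_j$ by $I$ lowers both slacks by one on the sets that contain $I$ but not $D_j$. Replacing $E_i$ by $[t,t]$, where $t\in E_i$, lowers $s^U$ by $U_i-t$ on the sets containing $i$, and lowers $s^L$ by $t-L_i$ on the sets avoiding $i$. No other slack changes. Now apply Lemma 1. ∎

**Running example:** Let $n=4$ and $n'=3$, with these domains.

| $D_1$ | $D_2$ | $D_3$ | $D_4$ | $E_1$ | $E_2$ | $E_3$ |
|---|---|---|---|---|---|---|
| [1,1] | [1,2] | [1,2] | [1,3] | [1,3] | [0,1] | [1,2] |

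Here $s^U([1,2])=1$ and $s^L([1,2])=0$.

### 2.3 Cost functions

A *run* of $A\subseteq D$ is a maximal interval contained in $A$. A *cost function* has the form
$$\psi(A)=\sum_{J\subseteq A}w_J,$$
where $J$ ranges over non-empty intervals, the $w_J$ are integers, and $w_J\le0$ whenever $|J|\ge2$. An *update* adds an integer $\delta$ to one $w_J$ and preserves this sign condition. All our cost functions have $O(n+n')$ non-zero weights, of polynomial size.

A cost function is additive over runs. It is also submodular, because the indicator of $J\subseteq A$ is supermodular in $A$, and is modular when $|J|=1$. Both $\psi^U=U-N$ and $\psi^L=L-N$ are cost functions, and
$$s^U=\psi^U,\qquad s^L=n-L(D)+\psi^L .$$

Fix $\psi$. For $P\subseteq D$, let $\mu(P)=\min_{A\subseteq P}\psi(A)$, and let $T_P$ be the union of all sets attaining this minimum. We write $T$ for $T_D$.

**Lemma 3** *(a) $\mu$ is submodular. (b) $\psi(T_P)=\mu(P)$, and $P\subseteq Q$ implies $T_P\subseteq T_Q$. (c) A run $R$ of $T$ is a run of $T_P$ for every $P\supseteq R$.*

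**Proof** If $A$ and $A'$ are minimizers for $P$ and $Q$, then
$$\mu(P\cup Q)+\mu(P\cap Q)\le\psi(A\cup A')+\psi(A\cap A')\le\mu(P)+\mu(Q).$$
This proves (a). If $P\subseteq Q$, the two ends are equal, so $A\cup A'$ is a minimizer for $Q$. This proves (b). Finally, replacing $R$ in $T$ by a subset $R'$ changes the cost by $\psi(R')-\psi(R)$, which cannot be negative. Hence $R=T_R\subseteq T_P\subseteq T$, which proves (c). ∎

## 3 Finding a cheapest interval

This section and the next describe a data structure for one cost function $\psi$ and an integer array $g_1,\dots,g_{n'}$. In the application, $g_i=U_i-L_i$.

We use a fixed balanced binary tree with leaves $1,\dots,n'$, and identify each node with the interval below it. The left and right children of $u$ are $u_1$ and $u_2$. We write $u<v$ if $\max u<\min v$, and we let $g(u)=\max_{i\in u}g_i$.

Every node $u$ has three *left weightings*. These are integer functions on $u$, taken to be $\infty$ elsewhere.

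- $Z_u(a)=0$.
- $G_u(a)=-\max\{g_i: a\le i\le\max u\}$.
- $W_u$ is $0$ if $u$ is a leaf. Otherwise it equals $W_{u_1}$ on $u_1$ and $W_{u_2}+\mu(u)-\mu(u_2)$ on $u_2$.

The *right weightings* $\bar Z_u,\bar G_u,\bar W_u$ are obtained by reversing the order of $D$. All notions below apply to them in mirrored form.

At an inner node, each weighting is the pointwise minimum of an ordered list of *options*. An option is a weighting of a child plus a constant offset:
$$\begin{aligned}
Z_u&:\quad Z_{u_1},\ \ Z_{u_2}\\
G_u&:\quad G_{u_1},\ \ Z_{u_1}-g(u_2),\ \ G_{u_2}\\
W_u&:\quad W_{u_1},\ \ W_{u_2}+\mu(u)-\mu(u_2).
\end{aligned}$$
If $X'$ precedes $X''$ in such a list and $a<a'$, then
$$X'(a)+X''(a')\le X'(a')+X''(a).\tag{1}$$
Indeed, the right side can be finite only for the first two options of $G_u$, and there (1) holds because $G_{u_1}$ is non-decreasing.

Let $u<v$, let $X$ be a left weighting of $u$, and let $Y$ be a right weighting of $v$. Our basic query asks for
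$$V(X,Y)=\min_{a\in u,\ b\in v}\ X(a)+\psi([a,b])+Y(b)$$
and for a longest interval attaining it. Put $h(a,b)=\psi([a,b])-(b-a)/n'$. Since $0\le(b-a)/n'<1$, it suffices to minimize $X(a)+h(a,b)+Y(b)$. The *answer* for $(X,Y)$ is such a minimizing pair $(a,b)$ together with $X(a)+Y(b)$.

For $b>\max u$, let $X[b]=\min_{a\in u} (X(a)+h(a,b))$, and use the same notation for options. The *choice* of $X$ at $b$ is its first option $X'$ with $X'[b]=X[b]$.

**Lemma 4** *As $b$ increases, the choice of $X$ never moves to a later option.*

**Proof** Let $X'$ precede $X''$, and let $\max u<b<b'$. It suffices to show that $X'[b']-X''[b']\le X'[b]-X''[b]$. Let $a$ attain $X'[b]$, and let $a'$ attain $X''[b']$.

If $a\le a'$, then $[a,b']$ and $[a',b]$ are the union and the intersection of $[a,b]$ and $[a',b']$. By submodularity,
$$X'[b']+X''[b]\le X'(a)+h(a,b')+X''(a')+h(a',b)\le X'[b]+X''[b'].$$
If $a>a'$, then (1) gives
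$$X'[b']+X''[b]\le X'(a')+h(a',b')+X''(a)+h(a,b)\le X'[b]+X''[b'].\qquad∎$$

A *switch* of $X$ is a set $\{b,b+1\}$ at whose two elements the choices differ. By Lemma 4 there are at most two. We call $(X,Y)$ *critical* if $v$ contains a switch of $X$ and $u$ contains a switch of $Y$.

The nodes containing a given switch lie on one path from the root. Hence every weighting belongs to $O(\log n')$ critical pairs, which can be listed in time $O(\log n')$.

We store $\mu(u)$ and $g(u)$ for every node, the switches of every weighting with the choices around them, and the answer for every critical pair. Figure 1 computes all other answers.

```
Best(X, Y)                 (* X belongs to u, Y belongs to v, u < v *)
  if u = {a} and v = {b} then return (a, b, X(a) + Y(b))
  if u is not a leaf and v contains no switch of X then
      let X' + o be the choice of X throughout v
      (a, b, t) ← Best(X', Y);  return (a, b, t + o)
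  if v is not a leaf and u contains no switch of Y then
      let Y' + o be the choice of Y throughout u
      (a, b, t) ← Best(X, Y');  return (a, b, t + o)
  return the stored answer for (X, Y)
```
*Figure 1: Answering a query.*

**Lemma 5** *Best returns a correct answer in time $O(\log n')$. It uses only information about the subtrees of $u$ and $v$ and the critical pairs between them.*

**Proof** If $X'+o$ is the choice throughout $v$, then $X[b]=X'[b]+o$ for all $b\in v$. So the minima for $(X,Y)$ and $(X',Y)$ differ by exactly $o$. As $X\le X'+o$ pointwise, an optimal pair for $(X',Y)$ is optimal for $(X,Y)$ and satisfies $X(a)=X'(a)+o$. The other recursive case is symmetric.

A leaf cannot contain a switch, so the last line is reached only for a critical pair. Each recursive call descends one level on one side. ∎

### Implementing the query

The answer for a critical pair is kept in a table at $X$. It is indexed by the first switch of $X$ in $v$, the depth of $v$ and the type of $Y$.

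To evaluate $\psi([a,b])$, every node keeps a balanced search tree for the intervals of non-zero weight that start in it. The keys are their right endpoints, and the tree stores subtree sums of weights. We cover $[a,b]$ by $O(\log n')$ disjoint nodes, and in each we sum the weights with key at most $b$.

No search tree has more than $n'$ keys. So an evaluation, or an update of these trees, takes time $O(\log^2 n')$, and hence so does computing $V(X,Y)$. The total space is $O((n+n')\log n')$.

## 4 Maintaining a cheapest set

The weightings $W_u$ reduce minimization over all sets to minimization over intervals. Call a function $X$ on an interval $P$ *left-admissible* if
$$\mu(P)-\mu([a,\max P])\ \le\ X(a)\ \le\ \mu([\min P,a-1])\qquad\text{for all }a\in P.\tag{2}$$
*Right-admissible* is the mirrored notion.

**Lemma 6** *Split an interval $P$ into a left part $P_1$ and a right part $P_2$, with left-admissible functions $X_1$ and $X_2$. The function that equals $X_1$ on $P_1$ and $X_2+\mu(P)-\mu(P_2)$ on $P_2$ is left-admissible. In particular, every $W_u$ is left-admissible.*

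**Proof** For $a\in P_1$ the upper bound is inherited. The lower bound follows from Lemma 3(a) for $P_1$ and $[a,\max P]$, which gives
$$\mu(P)-\mu([a,\max P])\le\mu(P_1)-\mu([a,\max P_1]).$$
For $a\in P_2$ the lower bound is inherited. The upper bound follows from Lemma 3(a) for $[\min P,a-1]$ and $P_2$, which gives
$$\mu([\min P_2,a-1])+\mu(P)-\mu(P_2)\le\mu([\min P,a-1]).$$
The zero function is left-admissible on a leaf, so the last claim follows by induction. ∎

**Lemma 7** *Let $P$ and $Q$ be intervals with $\min Q=\max P+1$. Let $X$ be left-admissible on $P$, let $Y$ be right-admissible on $Q$, and let $V$ be the minimum of $X(a)+\psi([a,b])+Y(b)$ over $P\times Q$. Then*
$$\mu(P\cup Q)=\min\{\mu(P)+\mu(Q),\ V\}.$$
*Moreover, $T_{P\cup Q}$ has a run meeting both $P$ and $Q$ iff $V=\mu(P\cup Q)$. That run is then the longest interval attaining $V$.*

**Proof** For $a\in P$ and $b\in Q$, submodularity and the lower bound in (2) give
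$$\psi([a,b]\cup T_P)\le\psi([a,b])+\mu(P)-\psi([a,b]\cap T_P)\le\psi([a,b])+X(a).$$
In the same way, adding $T_Q$ to this set costs at most $Y(b)$. Hence $V\ge\mu(P\cup Q)$. If equality holds, every interval attaining $V$ lies in a minimizer, and so in $T_{P\cup Q}$.

If $T_{P\cup Q}$ has a run $[a,b]$ meeting both parts, additivity and the upper bound in (2) give
$$\mu(P\cup Q)\ge\mu([\min P,a-1])+\psi([a,b])+\mu([b+1,\max Q])\ge X(a)+\psi([a,b])+Y(b).$$
So this run attains $V=\mu(P\cup Q)$, and it contains every other interval that does.

If there is no such run, additivity gives $\mu(P\cup Q)\ge\mu(P)+\mu(Q)$. The reverse inequality always holds by Lemma 3(a). ∎

We store two more items at each node. The *bridge* of an inner node $u$ is the run of $T_u$ that meets both children, if there is one. A leaf $u$ is its own bridge if $\psi(u)\le0$. By Lemmas 6 and 7, the query $(W_{u_1},\bar W_{u_2})$ yields both $\mu(u)$ and the bridge.

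The second item is
$$\theta(u)=\min\{\psi([a,b])-g_i:\ i\in[a,b]\subseteq u\},$$
together with an index $i$ that attains it. At an inner node,
$$\theta(u)=\min\{\theta(u_1),\ \theta(u_2),\ V(G_{u_1},\bar Z_{u_2}),\ V(Z_{u_1},\bar G_{u_2})\}.\tag{3}$$
If one of the last two terms is smallest, the index is the position of a largest $g_i$ in the returned interval. The stored maxima locate it in time $O(\log n')$.

**Lemma 8** *The structure can be built in time $O((n+n')\log^3n')$. An update of $\psi$ or of one $g_i$, by any amount, takes worst-case time $O(\log^4n')$.*

**Proof** Suppose that $w_{[l,r]}$ changes by $\delta$. For a change of $g_i$, take $l=r=i$ and $\delta=0$. Call a node *dirty* if it contains $l$ or $r$, and *clean* otherwise. There are $O(\log n')$ dirty nodes.

The weightings, the bridge and the values $\mu$, $g$ and $\theta$ of a node depend only on data inside it. At a clean node they do not change.

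The value $h(a,b)$ changes by $\delta$ if $a\le l$ and $r\le b$, and is otherwise unchanged. On a clean node $u$, the condition $a\le l$ holds everywhere or nowhere. So for each $b$, all options $X'$ of a left weighting of $u$ have $X'[b]$ shifted by the same amount, and the choice is unchanged. The same holds for right weightings. If $u<v$ are both clean, then $h$ changes by a constant on $u\times v$. Their critical pairs and stored answers therefore remain correct.

We update the search trees for $\psi$, and then process the dirty nodes, children before parents. Call a node *ready* if it is clean or has been processed. The invariant is that all information about ready nodes, and about critical pairs between ready nodes, is correct. Descendants of ready nodes are ready, so by Lemma 5 queries on ready nodes are answered correctly.

A leaf is processed directly. An inner node $u$ takes three steps.

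1. Compute $g(u)$, $\mu(u)$, the bridge and $\theta(u)$ from the children, by Lemma 7 and (3). This fixes the offsets of all options at $u$.
2. Find the switches of each weighting of $u$ by binary search, using Lemma 4. To evaluate an option at a position, follow the stored choices down to a leaf, add up the offsets and the leaf's weighting, and evaluate $h$ once.
3. List the critical pairs between a weighting of $u$ and a weighting of a ready node on either side of $u$. For each pair, replace the weighting of $u$ by each of its options in turn, run Best, and store the best result.

These steps restore the invariant. In particular, a critical pair between two dirty nodes is computed when the later of them is processed.

Each step needs $O(\log n')$ queries or evaluations, so a node takes time $O(\log^3n')$. To build the structure, fill the search trees and treat every node as dirty. ∎

For $p\in D$, let $T(p)$ be the union of the runs of $T$ that start at or before $p$.

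**Lemma 9** *Given $p$, we can find in time $O(\log n')$ the run of $T$ containing $p$, if there is one, and the value $\psi(T(p))$.*

**Proof** By Lemma 3, every bridge lies in $T$, and every run of $T$ is the bridge of the lowest node containing it. So we inspect the bridges on the path from the root to $p$ and take the longest one that contains $p$.

This also gives the first $q\ge p$ outside $T$. If there is none, then $\psi(T(p))=\mu(D)$. Otherwise $T(p)=T\cap[1,q-1]$, and
$$\psi(T(p))+\psi(T\cap[q,n'])=\mu(D)\le\mu([1,q-1])+\mu([q,n']).$$
Hence the two parts of $T$ are minimizers for $[1,q-1]$ and $[q,n']$. Both bounds in (2) for $W_D(q)$ then equal $\psi(T(p))$. We compute $W_D(q)$ by adding the offsets on the path to $q$. ∎

## 5 Narrowing the assignment variables

We keep the structure for $\psi^U$ and for $\psi^L$, and we maintain $L(D)$. By Lemma 1, the two root values $\mu(D)$ then decide whether $S\neq\emptyset$.

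To find loose variables without scanning them, let
$$\chi(A)=\sum_{j:\,D_j\not\subseteq A}\big(\mathbf 1(l_j\in A)+\mathbf 1(r_j\in A)\big)=\sum_{j}\big(\mathbf 1(l_j\in A)+\mathbf 1(r_j\in A)\big)-2N(A).$$
This function is additive over runs, and $0\le\chi<C$ for $C=2n+1$. Since $C\ge2$, both $C\psi^U-\chi$ and $C\psi^L-\chi$ are cost functions. We keep the structure for these as well. Any domain change causes $O(1)$ updates in the four structures.

We also keep the distinct domains $D_j$ in a search tree ordered by left endpoint, with subtree maxima of the right endpoints, and in the mirrored tree. Each domain has a list of its variables. There are at most $n'^2$ keys, so operations on these trees take time $O(\log n')$.

**Lemma 10** *If $S\neq\emptyset$, each of the following takes time $O(\log^4n')$: (a) computing the narrowed domain of a given $x_j$; (b) finding a loose assignment variable or certifying that there is none.*

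**Proof** (a) For a slack function $s$, let $s_j(A)=s(A)+\mathbf 1(D_j\subseteq A)$. We obtain it by a temporary update that removes the contribution of $x_j$ to $N$. Its zeros are the sets $A$ with $s(A)=0$ and $D_j\not\subseteq A$.

Let $B^s$ be the union of these zeros. If there is no zero, $B^s$ is empty. Otherwise $B^s$ is the set $T$ of the modified structure, and is itself a zero. By Lemma 2(a), some solution has $x_j\in[l_j,t]$ iff this interval lies in neither of the two sets $B^s$.

For each $s$, Lemma 9 gives the first value from $l_j$ onwards that is outside $B^s$. The larger of the two is the new lower endpoint. The upper endpoint is found symmetrically. We then undo the updates.

(b) By Lemma 2(a), a loose assignment variable exists iff some slack function $s$ has a zero $A$ with $\chi(A)>0$. Since $s\ge0$ and $\chi<C$, these are exactly the sets with $Cs(A)-\chi(A)<0$. The root values of the two additional structures tell us whether such a set exists.

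If it does, the set $T$ of the corresponding structure is one. We have $\chi(T(p))<C$, and the cost of $T(p)$ is congruent to $-\chi(T(p))$ modulo $C$. So Lemma 9 yields $\chi(T(p))$, which is non-decreasing in $p$. A binary search finds a run $R$ of $T$ with $\chi(R)>0$.

The domain trees now give a variable $x_j$ with one endpoint in $R$ and the other outside $R$. Because $R$ is a run, $D_j\not\subseteq T$. Hence $x_j$ is loose. ∎

In the running example, $[1,2]$ is a zero of $s^L$ that contains $l_4$ but not $D_4$. We narrow $D_4$ to $[3,3]$.

## 6 Narrowing the count variables

Recall that $g_i=U_i-L_i$, and assume $S\neq\emptyset$. By Lemma 2(b), $L_i$ is loose iff $\sigma_i<g_i$, and $U_i$ is loose iff $\tau_i<g_i$. In the running example, $\sigma_1=1$ and $\tau_3=0$, so $E_1$ becomes $[2,3]$ and $E_3$ becomes $[1,1]$.

For a given $i$, two temporary updates yield the narrowed domain in time $O(\log^4n')$. If we lower $U_i$ to $L_i$, the minimum of $s^U$ becomes negative iff $\sigma_i<g_i$, and it then equals $\sigma_i-g_i$. If we raise $L_i$ to $U_i$, the same holds for $s^L$ and $\tau_i$.

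Loose lower endpoints need no further work. Since $s^U$ is non-negative and additive over runs, $\sigma_i$ is attained by an interval. Hence $\min_i(\sigma_i-g_i)$ is the value $\theta(D)$ for $\psi^U$, which is stored with a minimizing index.

For upper endpoints, let $\mu$ refer to $\psi^L$. By additivity,
$$\tau_i=n-L(D)+\mu([1,i-1])+\mu([i+1,n']).$$
We maintain three arrays, whether or not $S$ is empty:
$$F[i]=\mu([1,i]),\qquad \bar F[i]=\mu([i,n']),\qquad F[i-1]+\bar F[i+1]-g_i .$$
Each is kept in a segment tree that supports access, range addition and finding a minimum in time $O(\log n')$. A minimum of the third array reveals a loose upper endpoint if there is one.

It remains to repair $F$ after a permanent update of $\psi^L$. The array $\bar F$ is symmetric, and each range addition to either array is passed on to the third.

**Lemma 11** *After an update by $\delta$, the change of $\mu([1,i])$ is monotone in $i$, is zero for $i=0$, and has absolute value at most $|\delta|$.*

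**Proof** Only monotonicity needs an argument. Let primes denote the state after $w_J$ is updated. By exchanging the two states we may assume $\delta<0$. For $i<k$, let $A$ attain $\mu'([1,i])$ and let $B$ attain $\mu([1,k])$. Then
$$\begin{aligned}
\mu'([1,k])+\mu([1,i])&\le\psi(A\cup B)+\delta\,\mathbf 1(J\subseteq A\cup B)+\psi(A\cap B)\\
&\le\psi(A)+\delta\,\mathbf 1(J\subseteq A)+\psi(B)\\
&=\mu'([1,i])+\mu([1,k]).\qquad∎
\end{aligned}$$

So the wrong entries of $F$ form a suffix. We find the first of them and add its correction to the whole suffix. The remaining error is still monotone and has one distinct non-zero value fewer. After at most $\min(|\delta|,n')$ rounds, $F$ is correct.

**Lemma 12** *One round takes time $O(\log^4n')$.*

**Proof** If $F[n']=\mu(D)$, no entry is wrong. Otherwise we descend from the root. At the current node $u$, the entry $F[\min u-1]$ is correct, the entry $F[\max u]$ is wrong, and we know its true value.

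Let $z_1<\dots<z_k$ be the left children skipped so far, and let $P_t=z_1\cup\dots\cup z_t$. Then $P_k=[1,\min u-1]$, and all $\mu(P_t)$ are known. By Lemma 6, the function that equals $W_{z_t}+\mu(P_t)-\mu(z_t)$ on each $z_t$ is left-admissible on $P_k$. Lemma 7 gives
$$\mu(P_k\cup u_1)=\min\Big\{\mu(P_k)+\mu(u_1),\ \min_{1\le t\le k}\big(\mu(P_t)-\mu(z_t)+V(W_{z_t},\bar W_{u_1})\big)\Big\},$$
where the inner minimum is absent for $k=0$. If this value equals $F[\max u_1]$, we skip $u_1$ and move to $u_2$. Otherwise we move to $u_1$.

The descent ends at the first wrong entry. Each of its $O(\log n')$ levels needs $O(\log n')$ queries. ∎

Since $\mu([1,i])$ is non-increasing in $i$, the same procedure builds $F$ from the zero array in at most $n'$ rounds.

## 7 Bound consistency over a sequence of calls

Lemma 8 and Sections 5 and 6 prove the following.

**Theorem 1** *For a GCC with interval domains there is a deterministic data structure, built in time $O((n+n')\log^4n')$ and space $O((n+n')\log n')$, that supports these operations:*

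1. *change the domain of any variable;*
2. *decide whether $S\ne\emptyset$;*
3. *if $S\ne\emptyset$, compute the narrowed domain of a given variable;*
4. *if $S\ne\emptyset$, find a loose variable or certify that there is none.*

*Each takes worst-case time $O(\log^4n')$, except that a change moving some $L_i$ by $\Delta$ takes time $O((1+\min(\Delta,n'))\log^4n')$.*

The exception comes only from the three arrays of Section 6. It disappears if operation 4 may ignore the upper endpoints of the count variables.

A call applies its changes and tests whether $S\neq\emptyset$. If so, it finds and narrows loose variables until none is left. Narrowing does not alter $S$, so each variable is narrowed at most once per call.

For a sequence of calls, let $K$ be the number of calls plus the number of domain changes, narrowings included. Let $\Lambda$ be the sum of $\min(\Delta,n')$ over all changes of count domains, where $\Delta$ is the distance moved by the lower endpoint. A *branch* is a sequence in which domains only shrink and only the last call may fail.

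**Theorem 2** *There is a deterministic propagator, using space $O((n+n')\log n')$, that achieves bound consistency for all variables of a GCC with interval domains within all of the following bounds, construction included:*

*(a) $O(n+n')$ for every call;*

*(b) $O((n+n'+K+\Lambda)\log^4n')$ for every sequence of calls;*

*(c) $O((n+n'+K)\log^4n')$ for every branch.*

**Proof** The procedure above satisfies (b). To obtain (a) as well, we let the data structure lag behind. We keep the current domains in plain arrays, along with a list of the variables whose domains in the structure are out of date.

A call spends up to $n+n'$ steps on the following tasks, in order:

1. Finish any suspended operation and discard its result. Initially this operation is the construction, run on a copy of the initial domains.
2. Bring the listed variables up to date.
3. Test and narrow as above.

If the steps run out, we suspend the current operation and run the algorithm of Katriel and Thiel [5] on the current domains. It detects failure or achieves bound consistency for all variables in time $O(n+n')$. The variables that it narrows are added to the list. This proves (a).

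That algorithm is run only after $n+n'$ steps of work on the structure, so it increases the total time by a constant factor. Each call wastes $O(1)$ operations. Merging several changes of one variable does not increase the bound on their cost, because $\min(\Delta,n')$ is subadditive. So (b) still holds.

On a branch the $L_i$ never decrease, and $L(D)\le n$ after every successful call. Hence $\Lambda\le n$ for the calls before the last. Applying (b) to these and (a) to the last call proves (c). ∎

## 8 The cost of moving lower bounds

The *OMv conjecture* [3] says that for no $\varepsilon>0$ can a Boolean $m\times m$ matrix be multiplied online with $m$ vectors in total time $O(m^{3-\varepsilon})$, even with error probability $1/3$. Henzinger et al. [3, Section 2.2] derive the following from it. Even after polynomial preprocessing of such a matrix $M$, the Boolean products $\alpha^TM\beta$ for $m$ pairs of vectors given online cannot be computed in total time $O(m^{3-\varepsilon})$.

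We encode $M$ as a GCC. Let $m\ge2$, put $M_{m+1,i}=0$, and define
$$e_t(i)=M_{t+1,i}-M_{t,i},\qquad\gamma=2m+1,\qquad H=\gamma(m+1).$$
The $3m+1$ values are, in increasing order,
$$z,\quad p_1,\dots,p_m,\quad y_1,\dots,y_m,\quad q_m,\dots,q_1 .$$
There are $\gamma m$ *spare* variables with domain $D$. For each index $t\in[1,m]$ there are also two *groups* of variables.

- In the group with *home* $p_t$, all domains start at $p_t$ and end at a $y$-value, and exactly $2(m-i)+1+e_t(i)$ of them contain $y_i$. This is possible because these numbers are non-negative and non-increasing in $i$.
- In the group with home $q_t$, all domains end at $q_t$, and two start at each $y_i$.

Each group has at most $2m$ variables, so $n=O(m^2)$. Exactly $\gamma+e_t(i)$ domains of index $t$ contain $y_i$.

For $k\in[1,m]$ and $\beta\in\{0,1\}^m$, *state* $(k,\beta)$ has these count domains:

- $[\gamma(m-k),\gamma m]$ for $z$;
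- $[0,H-1+\beta_i]$ for $y_i$;
- for the home of a group of size $\rho$ and index $t$, $[\rho,\rho]$ if $t<k$ and $[0,\rho]$ otherwise.

**Lemma 13** *State $(k,\beta)$ has a solution. Its loose variables are exactly the counts of those $y_i$ with $M_{k,i}=\beta_i=1$.*

**Proof** The *base solution* puts the spare variables at $z$ and every group at its home. Every $y_i$ has room for $\gamma m\ge2m$ variables. So each of the following modifications of the base solution is also a solution.

- Move any group variable to its other endpoint, and any spare variable to the vacated home.
- Move $\gamma k$ spare variables to $y_1$.
- Move a whole group of index $t\ge k$ to $y_1$ if its home is $p_t$, and to $y_m$ if its home is $q_t$.

With home $q_1$, the first modification also attains the right endpoint of a spare variable. Together with the base solution, these attain all endpoints except possibly the upper count bounds of the $y_i$.

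Let $A$ consist of $z$ and the homes of index $t<k$. Only the spare variables and the groups of index $t<k$ can take values in $A$. Their number is $L(A)+\gamma k$, so at most $\gamma k$ of them take the value $y_i$. Among the other variables, the number whose domain contains $y_i$ is
$$\sum_{t=k}^m(\gamma+e_t(i))=\gamma(m-k+1)-M_{k,i}.$$
Thus $y_i$ is used at most $H-M_{k,i}$ times.

Any count up to this number that the domain permits is reached from the base solution, by moving some of these other variables and at most $\gamma k$ spare ones to $y_i$. So the upper bound of $y_i$ is loose iff $H-1+\beta_i>H-M_{k,i}$. ∎

**Theorem 3** *Assume the OMv conjecture and let $\varepsilon>0$. If domains may both shrink and grow, no propagator achieves bound consistency for all variables in total time $O((n+n'+K)^{3/2-\varepsilon}+\Lambda^{1-\varepsilon})$ on every sequence of calls, even after polynomial preprocessing.*

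**Proof** We may assume $\varepsilon<1/2$. Given $(\alpha,\beta)$, we go through the indices $k$ with $\alpha_k=1$ in increasing order. For each, we change the count domains to state $(k,\beta)$ and call the propagator. We stop as soon as a call narrows a domain. By Lemma 13, this happens iff $\alpha^TM\beta=1$.

One product needs at most $m$ calls. The first call changes $O(m)$ domains. After it, each home changes at most once, the count domain of $z$ changes once per call, and at most $m$ domains are narrowed.

For all $m$ products we therefore have $n+n'+K=O(m^2)$ and $\Lambda\le Kn'=O(m^3)$. The total time would be $O(m^{3-2\varepsilon})$, a contradiction. ∎

## 9 Conclusion

Bound consistency for a GCC with interval domains, count variables included, can be maintained along a branch in time nearly linear in the size of the constraint plus the number of calls and domain changes. The linear bound for each individual call is retained. For arbitrary sequences there is an additional charge for moving lower count bounds, which cannot be removed under the OMv conjecture.

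We do not claim that the factor $\log^4n'$ is optimal, and the algorithm has not been implemented. An update makes $O(\log^2n')$ evaluations of $\psi$, each taking time $O(\log^2n')$, so sharing work between them is the natural way to reduce the exponent.
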